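# The Optimal Least Eigenvalues: Free Fisher Information and Efficiency in Network Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the efficiency bound for linear regression on network data when the errors are independent of the covariates but depend on one another in an unknown way. For dyad-level covariates, the bound is the least squares variance formula with the error variance replaced by $1/\Phi$, where $\Phi$ is Voiculescu's free Fisher information of the limiting spectrum of the error matrix. A second spectral quantity plays the same role for node-level covariates. We attain the bound using one eigendecomposition of the residual matrix, with no model for the errors and no choice of a number of factors. The estimator strictly improves on two-way fixed effects whenever the spectrum is not a semicircle. When $\Phi$ is infinite, dyad-level slopes are estimated faster than the usual optimal rate $N$. For rotation-invariant errors with a Gaussian component, the estimator does as well as if the error distribution were known.

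## Introduction

A regression on the pairs formed by $N$ agents has about $N^2/2$ observations, and their errors are rarely independent. When the errors contain individual effects, OLS generally converges at rate $\sqrt N$ (Graham, 2020; Menzel, 2021). Two-way fixed effects restore the rate $N$ for some coefficients, but they eliminate node-level covariates and leave interactions between the effects in the error.

Sbai Sassi (2023) observes that OLS minimizes the sum of the squared eigenvalues of the residual matrix. With errors $\pm U_iU_j+V_{ij}$, the spectrum consists of a semicircle and one outlier. He drops the outlier from the sum and obtains rate $N$ for all slopes. He establishes efficiency when the effects are centered, and raises the problem of more general errors. The panel literature also removes leading eigenvalues, in fixed or growing number (Bai, 2009; Moon and Weidner, 2015; Freeman and Weidner, 2023), or estimates the heterogeneity nonparametrically (Freeman and Kristensen, 2026). Those papers allow the effects to be correlated with the covariates, which we do not. Throughout this work, the aim is to remove a nearly low-rank component and apply least squares to what remains.

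This paper asks which use of the eigenvalues is best, and whether any other estimator can do better. The answer involves the whole spectrum. If the scaled error eigenvalues have limiting density $p$, the relevant information is
$$\Phi=\frac{4\pi^2}{3}\int p^3 ,$$
the free Fisher information of Voiculescu (1993). We prove three results. Theorem 1 gives an estimator that achieves this information for an arbitrary, even deterministic, sequence of error matrices. Theorem 2 is the matching local minimax bound, with its exact constant, for all slopes. Theorem 3 shows that, for a large family of error distributions, knowing the distribution does not help.

The gain can be large. If the error is a sum of $2N$ Gaussian interactions $U_{ir}U_{jr}$, its entries are uncorrelated and homoskedastic, so OLS is the best linear unbiased estimator. Our estimator halves its variance.

The results are matrix counterparts of adaptive estimation (Stone, 1975; Bickel, 1982), especially in its minimum entropy form (Wolsztynski, Thierry and Pronzato, 2005). Wu and Nadakuditi (2019) use free entropy as a criterion for unmixing matrices. Our score function, the Hilbert transform of the spectrum, appears in the matrix denoiser of Bun et al. (2016), and $\int p^3$ appears in the denoising error computed by Pourkamali, Barbier and Macris (2023). The least favorable errors are built from classical invariant ensembles. To our knowledge, neither the regression bound nor an estimator attaining it has been obtained before.

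Section 1 presents the model and the estimator. Section 2 gives its asymptotic behavior, and Section 3 the lower bounds. Sections 4 and 5 contain examples and open extensions. Proofs are in Section 6.

## 1 The entropy corrected OLS

Consider the model
$$Y_{ij}=c+X_{ij}'\beta_0+E_{ij},\qquad i\ne j .$$
We view $Y$, $E$ and the covariates $X_1,\dots,X_L$ as symmetric $N\times N$ matrices with zero diagonal, and write $X_\beta=\sum_l\beta_lX_l$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The operator and Euclidean norms are $\|\cdot\|_{op}$ and $|\cdot|$. The empirical eigenvalue distribution of $M$ is $\mu_M$.

**Assumption 1.** $X_{ij}=\chi(\xi_i,\xi_j,W_{ij})$, where $\chi$ is symmetric in its first two arguments, and $(\xi_i)$ and $(W_{ij}=W_{ji})$ are independent i.i.d. families. Moreover $\mathbb E|X_{12}|^4<\infty$ and $\operatorname{Var}(X_{12})$ is nonsingular.

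Write $X_{ij}=\mathbb EX_{12}+x_i+x_j+Z_{ij}$, where $x_i=\mathbb E(X_{ij}\mid\xi_i)-\mathbb EX_{12}$. Put $Q_1=\operatorname{Var}(x_1)$ and $Q_2=\operatorname{Var}(Z_{12})$, so that $\operatorname{Var}(X_{12})=2Q_1+Q_2$.

Regressing the off-diagonal entries of a symmetric matrix $M$ on node dummies gives
$$M_{ij}=\bar M+\alpha_i(M)+\alpha_j(M)+M^\circ_{ij},\qquad \textstyle\sum_i\alpha_i(M)=0 .$$
The map $M\mapsto M^\circ$ is the orthogonal projection onto matrices with zero diagonal and zero row sums. If $M$ has zero diagonal, then $\alpha(M)=JM\mathbf 1/(N-2)$, where $J=I-\mathbf 1\mathbf 1'/N$.

Let $A=E^\circ/\sqrt N$ have eigenvalues $\lambda_k$ and orthonormal eigenvectors $u_k$, and let $\alpha=\alpha(E)$. Two measures summarize the errors:
$$\mu_N=\frac1N\sum_k\delta_{\lambda_k},\qquad \nu_N=\sum_k(u_k'\alpha)^2\,\delta_{\lambda_k}.$$

**Assumption 2.** The matrices $E=E_N$ are nonrandom, $\|E\|=O(N)$, and $\mu_N\to\mu$ weakly.

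**Assumption 3.** $\int(1+\lambda^2)^{-1}d\nu_N=O(1)$, and $\nu_N\to\nu$ vaguely.

Random errors independent of the covariates are covered by conditioning, provided these assumptions hold in probability. Given the two bounds, the limits always exist along subsequences. The law $\mu$ is centered and has finite variance. It is also the limiting spectrum of $E/\sqrt N$, because $E-E^\circ$ is a matrix of rank at most two plus a diagonal matrix of norm $O(\sqrt N)$. Assumption 3 is needed only to exploit node-level variation.

Define
$$\Phi(\mu)=\frac{4\pi^2}{3}\int p^3,\qquad \Psi(\mu,\nu)=\sup_{w\in C_c^\infty}\Big\{2\int w\,d\mu-\int w^2d\nu\Big\}=\int\frac{d\mu}{d\nu}\,d\mu ,$$
where $p$ is the density of $\mu$. We set $\Phi=\infty$ if there is no density, and $\Psi=\infty$ unless $\mu\ll\nu$. Both functionals are positive and lower semicontinuous. The information matrix will be
$$\mathcal I=\tfrac12\Phi(\mu)\,Q_2+\Psi(\mu,\nu)\,Q_1 .\tag{1}$$
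If a coefficient is infinite, $\mathcal I^{-1}$ means the monotone limit.

To motivate the estimator, replace the sum of squared residual eigenvalues by the sum of a function with derivative $\psi$. A formal expansion gives a variance proportional to
$$\int\psi^2d\mu\Big/\Big(\iint\frac{\psi(s)-\psi(t)}{s-t}\,d\mu(s)\,d\mu(t)\Big)^2 .$$
This ratio is minimized by the Hilbert transform of $\mu$, which is the gradient of the free entropy $\iint\log|s-t|\,d\mu\,d\mu$. We therefore take one Newton-type step toward minimizing the regularized free entropy $\sum_{k,l}\log|\lambda_k-\lambda_l+i\eta|$ of the residuals.

For a probability measure $m$ and $\eta>0$, let
$$\psi_m(\lambda)=\int\frac{2(\lambda-s)}{(\lambda-s)^2+\eta^2}\,dm(s),\qquad S_\eta(m)=\int\psi_m^2\,dm,$$
$$D_\eta(m)=\iint\frac{\psi_m(s)-\psi_m(t)}{s-t}\,dm\,dm,\qquad \Phi_\eta(m)=\iiint\frac{4\eta^4\,dm(s_1)\,dm(s_2)\,dm(s_3)}{\prod_{j<k}\big((s_j-s_k)^2+\eta^2\big)} .$$
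The divided difference equals the derivative when $s=t$. The next lemma is the reason we need no regularity of the spectrum.

**Lemma 1.**

(a) $D_\eta=(S_\eta+\Phi_\eta)/2$. Hence $D_\eta>0$ and $S_\eta/D_\eta^2\le1/\Phi_\eta$.

(b) If $m_N\to m$ weakly and $\eta_N\to0$ at any speed, then $\liminf\Phi_{\eta_N}(m_N)\ge\Phi(m)$.

(c) If $m$ has a bounded density and $G(z)=\int(z-s)^{-1}dm(s)$, then
$$\int(2\operatorname{Re}G(\lambda+i0))^2dm=\int|G(\lambda+i0)|^2dm=\Phi(m).$$

*Proof.* See Section 6.1. Part (c) is classical.

Fix $\eta=\eta_N$ with $\eta\to0$ and $N\eta^6\to\infty$. Let $\mathcal W$ be the Hilbert space of real functions
$$w(\lambda)=\frac1{1+\lambda^2}\int e^{it\lambda}\check w(t)\,dt,\qquad \|w\|_{\mathcal W}^2=\int|\check w(t)|^2(1+t^2)^2dt<\infty .$$
It contains $C_c^\infty$. The procedure has five steps.

1. Take any two-way fixed effects estimate $\bar\beta\in\arg\min_\beta\|(Y-X_\beta)^\circ\|$. Put $\hat A=(Y-X_{\bar\beta})^\circ/\sqrt N$.

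2. Let $\hat\psi,\hat D,\hat\Phi$ be $\psi_m,D_\eta(m),\Phi_\eta(m)$ at $m=\mu_{\hat A}$, and put
$$Y^*=X_{\bar\beta}^\circ+\sqrt N\,\hat\psi(\hat A)/\hat D .$$
If $Q_2$ is nonsingular, the *within estimator* is $\hat\beta_W=\arg\min_\beta\|Y^*-X_\beta^\circ\|$.

3. Let $\tilde\beta$ minimize $\|(Y-X_\beta)^\circ\|^2+N\alpha(Y-X_\beta)'(I+\hat A^2)^{-1}\alpha(Y-X_\beta)$. Put $\hat\alpha=\alpha(Y-X_{\tilde\beta})$.

4. Let $\hat w$ maximize $\frac2N\operatorname{Tr}w(\hat A)-|w(\hat A)\hat\alpha|^2-\eta\|w\|_{\mathcal W}^2$. This kernel ridge problem reduces to $N$ linear equations.

5. Let $\hat\beta$ be the stationary point of the quadratic function
$$\tfrac12\hat\Phi\,\|Y^*-X_\beta^\circ\|^2+N\,\alpha(Y-X_\beta)'\,\hat w(\hat A)\,\alpha(Y-X_\beta).$$

The estimation errors do not depend on $(c,\beta_0)$. The within estimator is also unaffected by additive node effects, even if they are correlated with the covariates.

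## 2 Asymptotic behavior and inference

Let $B$ be the $N\times L$ matrix with columns $\alpha(X_l)$. Put $\hat Q_1=B'B/N$ and $\hat Q_2=(\langle X_l^\circ,X_m^\circ\rangle/N^2)_{lm}$, and define
$$\hat F=\frac{\hat\Phi\,\hat\psi(\hat A)^\circ}{\hat D\sqrt N},\qquad \hat d=\hat w(\hat A)\hat\alpha,\qquad \hat H=\tfrac12\hat\Phi\hat Q_2+\tfrac1NB'\hat w(\hat A)B,$$
$$\hat\Sigma=\hat H^{-1}\big(\tfrac12\|\hat F\|^2\hat Q_2+|\hat d|^2\hat Q_1\big)\hat H^{-1}.$$

**Theorem 1.**

(a) Under Assumptions 1–3, $N(\hat\beta-\beta_0)=\zeta_N+o_p(1)$, where $\zeta_N$ has mean zero and a covariance matrix $\Sigma_N$ satisfying
$$\limsup_N a'\Sigma_Na\le a'\mathcal I^{-1}a\qquad\text{for all }a\in\mathbb R^L .$$
Moreover $\hat\Sigma-\Sigma_N\to_p0$. If $\max_i|\hat d_i|\to_p0$, then $N(\hat\beta-\beta_0)\to_d\mathcal N(0,\Sigma)$ along any subsequence on which $\Sigma_N\to\Sigma$.

(b) Under Assumptions 1 and 2, with $Q_2$ nonsingular, the same conclusions hold for $\hat\beta_W$, with $\hat w=0$ and with $2Q_2^{-1}/\Phi(\mu)$ in place of $\mathcal I^{-1}$. Normality requires no further condition.

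*Proof.* See Section 6.3.

No bias correction is needed. When the normal limit applies and $a'\Sigma_Na$ stays away from zero, the usual $t$-interval for $a'\beta_0$ is valid.

For comparison, the two-way fixed effects estimator satisfies
$$N(\bar\beta-\beta_0)=Q_2^{-1}\big(\langle Z_l,E^\circ\rangle/N\big)_l+o_p(1).$$
The leading term has variance $2Q_2^{-1}\int\lambda^2d\mu_N$, and
$$\liminf_N\int\lambda^2d\mu_N\ \ge\ \int\lambda^2d\mu\ \ge\ \frac1{\Phi(\mu)} .$$
The first gap comes from outlying eigenvalues and is the one that trimming addresses. The second inequality is the free Cramér–Rao inequality (Voiculescu, 1993). It is strict unless $\mu$ is a semicircle law, possibly degenerate. We obtain the following.

**Corollary 1.** Under the conditions of Theorem 1(b), $\hat\beta_W$ is asymptotically at least as precise as two-way fixed effects. It is strictly more precise whenever $\mu$ is not semicircular. If $\mu$ has no density in $L^3$, then $\hat\beta_W-\beta_0=o_p(1/N)$.

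## 3 The efficiency bound

Fix a centered law $\mu$ with finite variance and a measure $\nu$ with $\int(1+\lambda^2)^{-1}d\nu<\infty$. Choose a metric on pairs of measures that induces weak convergence of the first and vague convergence of the second. Let $\mathcal C_N(r,\Lambda)$ be the set of error matrices for which
$$\|E\|\le\Lambda N,\qquad \int\frac{d\nu_N}{1+\lambda^2}\le\Lambda,\qquad \operatorname{dist}\big((\mu_N,\nu_N),(\mu,\nu)\big)\le r .$$
For any estimator $\hat t$ of $a'\beta$, define the truncated risk
$$\mathcal R_N(\hat t)=\sup_{c,\ \beta,\ E\in\mathcal C_N(r,\Lambda)}\mathbb E\min\{\Lambda,\ N^2(\hat t-a'\beta)^2\}.$$

**Theorem 2.** Under Assumption 1,
$$\lim_{r\downarrow0}\lim_{\Lambda\uparrow\infty}\liminf_N\inf_{\hat t}\mathcal R_N(\hat t)=\lim_{r\downarrow0}\lim_{\Lambda\uparrow\infty}\limsup_N\mathcal R_N(a'\hat\beta)=a'\mathcal I^{-1}a .$$
If $Q_2$ is nonsingular and the restrictions on $\nu_N$ are dropped, the same statement holds with $\hat\beta_W$ and the value $2a'Q_2^{-1}a/\Phi(\mu)$.

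*Proof.* See Section 6.5.

The infimum ranges over all estimators, including those that know $\mu$ and $\nu$. The next result shows that the bound also holds at individual error distributions.

Call a random symmetric matrix *invariant* if its law is unchanged by orthogonal conjugation. Let $W_2$ denote the quadratic Wasserstein distance.

**Theorem 3.** Let Assumption 1 hold and let $E_{ij}=\sqrt NK_{ij}+V_{ij}$, with $K$, $V$ and the covariates independent. Suppose that $K$ is invariant, that $\mathbb EW_2^2(\mu_K,\mu_0)\to0$ for a centered law $\mu_0$ with finite variance, and that the $V_{ij}$, $i<j$, are i.i.d. $\mathcal N(0,\tau)$ with $\tau>0$. Let $\mu$ be the free convolution of $\mu_0$ with the semicircle law of variance $\tau$. Then
$$\lim_{\Lambda\uparrow\infty}\liminf_N\inf_{\hat t}\sup_{c,\beta}\mathbb E\min\{\Lambda,N^2(\hat t-a'\beta)^2\}=\frac{2\,a'\operatorname{Var}(X_{12})^{-1}a}{\Phi(\mu)},$$
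where $\hat t$ may use the exact law of $E$. The estimator $a'\hat\beta$ attains this value, with $\limsup$ in place of $\liminf$.

*Proof.* See Section 6.7.

## 4 Examples

Often $\Psi$ is a simple multiple of $\Phi$. Write $e=\mathbf 1/\sqrt N$.

**Proposition 1.** Let Assumption 2 hold, let $\mu$ have a bounded density and Cauchy transform $G$, and let $\max_i|\alpha_i|=o(\sqrt N)$. Suppose that for some $\omega>0$,
$$e'(z-E/\sqrt N)^{-1}e\to\omega G(z)\qquad\text{whenever }\operatorname{Im}z>0 .$$
Then Assumption 3 holds and $\Psi=\omega\Phi$.

In the next corollary, the $U_i$ are i.i.d. and the $V_{ij}$, $i<j$, are i.i.d. and centered with variance $\sigma^2>0$. The two families are independent of each other and of the covariates.

**Corollary 2.**

(a) *An unknown interaction.* If $E_{ij}=g(U_i,U_j)+V_{ij}$, with $g$ symmetric and square integrable, then $\Phi=1/\sigma^2$. Thus $\hat\beta_W$ is as precise as two-way fixed effects would be if $g$ were absent.

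(b) *Finitely many interactions.* Let $E_{ij}=\sum_{r\le R}\pm U_{ir}U_{jr}+V_{ij}$, with $R$ and the signs fixed. Assume finite fourth moments, $\mathbb EU_1U_1'$ nonsingular, and
$$\omega=1-\mathbb EU_1'(\mathbb EU_1U_1')^{-1}\mathbb EU_1>0 .$$
Then $\mathcal I=(\tfrac12Q_2+\omega Q_1)/\sigma^2$. The model of Sbai Sassi (2023) is the case $R=1$.

(c) *Many interactions.* Let $E_{ij}=R^{-1/2}\sum_{r\le R}U_{ir}U_{jr}$, with independent standard normal $U_{ir}$ and $N/R\to y\in(0,\infty)$. If $y<1$, then $\Phi=\Psi=1/(1-y)$, so the bound is $1-y$ times the variance of OLS. If $y\ge1$, then $\Phi=\infty$.

*Proofs.* See Section 6.6.

## 5 Extensions

The results use full independence between errors and covariates, as in a randomized experiment with constant effects. They therefore do not conflict with bounds based on conditional means (Chamberlain, 1987). The bound in Theorem 2 is the best guarantee available from $(\mu,\nu)$. Further knowledge, such as the errors being i.i.d. with a non-Gaussian density, can give more. Combining spectral and entrywise scores remains open.

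Directed networks and panels should have an analogous bound in terms of singular values, but we do not prove this. We also do not determine the exact rate when $\Phi=\infty$, or the best finite-sample choice of $\eta$.

## References

Ambrosio, L., N. Gigli and G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

Anderson, G., A. Guionnet and O. Zeitouni (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

Bai, Z. D. and G. M. Pan (2012). Limiting behavior of eigenvectors of large Wigner matrices. *Journal of Statistical Physics* 146.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal* 46.

Bickel, P. (1982). On adaptive estimation. *Annals of Statistics* 10.

Bun, J., R. Allez, J.-P. Bouchaud and M. Potters (2016). Rotational invariant estimator for general noisy matrices. arXiv:1502.06736.

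Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34.

Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. *Journal of Econometrics* 237.

Gill, R. and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Graham, B. (2020). Network data. *Handbook of Econometrics* 7A.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89.

Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83.

Otto, F. and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis* 173.

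Pastur, L. (1972). On the spectrum of random matrices. *Theoretical and Mathematical Physics* 10.

Pourkamali, F., J. Barbier and N. Macris (2023). Matrix inference in growing rank regimes. arXiv:2306.01412.

Sbai Sassi, Y. (2023). The ordinary least eigenvalues. arXiv:2304.12554.

Stone, C. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics* 3.

Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Communications in Mathematical Physics* 155.

Wolsztynski, E., E. Thierry and L. Pronzato (2005). Minimum-entropy estimation in semi-parametric models. *Signal Processing* 85.

Wu, H. and R. R. Nadakuditi (2019). Free component analysis: theory, algorithms and applications. arXiv:1905.01713.

## 6 Proofs and intermediate results

We use two standard inequalities for symmetric $N\times N$ matrices:
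$$\|f(M)-f(M')\|\le\operatorname{Lip}(f)\|M-M'\|,\qquad W_2(\mu_M,\mu_{M'})\le\|M-M'\|/\sqrt N .$$
The constant $C$ may change from line to line.

### 6.1 Proof of Lemma 1

(a) Let $R$ and $I$ be the integrals against $m$ of $(\operatorname{Re}G(\lambda+i\eta))^2$ and $(\operatorname{Im}G(\lambda+i\eta))^2$. Since $\psi_m=2\operatorname{Re}G(\cdot+i\eta)$, we have $S_\eta=4R$. The resolvent identity gives
$$D_\eta=-2\operatorname{Re}\int\Big(\int\frac{dm(t)}{t+i\eta-s}\Big)^2dm(s)=2(I-R).$$
Draw $s_1,s_2,s_3$ independently from $m$. Put $a=s_1-s_2$, $b=s_2-s_3$, $c=s_3-s_1$, and
$$\Pi=(a^2+\eta^2)(b^2+\eta^2)(c^2+\eta^2),\qquad q=a^2+b^2+c^2 .$$
Average over cyclic permutations and use $a+b+c=0$:
$$R=-\frac13\mathbb E\frac{abc(a+b+c)+\eta^2(ab+bc+ca)}{\Pi}=\mathbb E\frac{\eta^2q}{6\Pi},\qquad I=\mathbb E\frac{\eta^2(q+3\eta^2)}{3\Pi}.$$
Thus $I=2R+\Phi_\eta/4$, which gives the identity. The inequality follows from the arithmetic-geometric mean inequality.

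(b) For a density $p$,
$$\Phi_\eta(p)=4\iint\frac{\int p(s)p(s+\eta u)p(s+\eta v)\,ds}{(1+u^2)(1+v^2)(1+(u-v)^2)}\,du\,dv .$$
The reciprocal of the denominator integrates to $\pi^2/3$. By Hölder's inequality and dominated convergence,
$$\Phi_{\eta_N}(p_N)\to\Phi(p)\qquad\text{if }p_N\to p\text{ in }L^3 .\tag{2}$$

The functions $k_s(t)=2^{-1/2}e^{ist-\eta|t|/2}$ have inner products $\eta/((s-s')^2+\eta^2)$ in $L^2(\mathbb R)$. Hence $\Phi_\eta(m)=4\eta\operatorname{Tr}\mathcal T_m^3$, where $\mathcal T_m=\int k_sk_s^*\,dm(s)$ is a positive operator that depends linearly on $m$. So $\Phi_\eta$ is convex. It is also translation invariant. Consequently $\Phi_\eta(m)\ge\Phi_\eta(m*\gamma)$ for every Gaussian density $\gamma$.

Now $m_N*\gamma\to m*\gamma$ in $L^3$, so (2) gives $\liminf\Phi_{\eta_N}(m_N)\ge\Phi(m*\gamma)$. Let the variance of $\gamma$ tend to zero and use lower semicontinuity.

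(c) As $\eta\to0$, we have $I\to\pi^2\int p^3=3\Phi/4$. By (2) and $I=2R+\Phi_\eta/4$, it follows that $R\to\Phi/4$. Finally, $G(\cdot+i\eta)$ converges in $L^2(\mathbb R)$ to its boundary value, and $p$ is bounded. ∎

### 6.2 On the covariate matrices

Consider a family of random quantities indexed by deterministic arguments. We write $\tilde O(b)$ for a member whose norm is at most $C_N\varrho$, where $C_N=O_p(1)$ is common to the whole family and $\mathbb E\varrho^2\le b^2$. Such bounds can be integrated over the index, by Minkowski's inequality. Let $x$ be the matrix with rows $x_i'$, and note that $X_l^\circ=Z_l^\circ$.

**Lemma 2.** Let $F,G$ be deterministic complex matrices and $v$ a deterministic complex vector.

(a) $\operatorname{Tr}(Z_l^\circ F)=\tilde O(\|F\|)$, $\ Z_l^\circ v=\tilde O(\sqrt N|v|)$, and $B'v=x'Jv+\tilde O(|v|/\sqrt N)=\tilde O(|v|)$.

(b) If $\|F\|_{op},\|G\|_{op}\le1$, then
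$$\operatorname{Tr}(Z_l^\circ FZ_m^\circ G)=Q_{2,lm}\operatorname{Tr}F\operatorname{Tr}G+\tilde O(N^{3/2}),\qquad B'FB=Q_1\operatorname{Tr}F+\tilde O(\sqrt N).$$

*Proof.* Since $\mathbb E(Z_{ij}\mid\xi_j)=0$, the vectors $Z_{ij}$, $i<j$, are uncorrelated with one another and with all the $x_k$. This gives the first bound in (a), because $M\mapsto M^\circ$ is a projection. The second follows by summing over coordinates. The third follows from $\alpha(X_l)=Jx_{\cdot l}+JZ_l\mathbf 1/(N-2)$.

In particular $\|B-Jx\|=O_p(1)$. The entries of $x'JFJx$ have mean $Q_{1,lm}\operatorname{Tr}F+O(1)$ and variance $O(N)$. This proves the second claim in (b).

For the first claim, $Z_l-Z_l^\circ$ is the projection of $Z_l$ on a space of dimension $N$, so its norm is $O_p(\sqrt N)$. Since $\|Z_l\|=O_p(N)$, we may drop the circles. Suppressing component labels, we must study
$$\sum_{i,j,k,h}Z_{ij}F_{jk}Z_{kh}G_{hi}.$$
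Its mean is $Q_{2,lm}\sum_{i\ne j}(F_{jj}G_{ii}+F_{ji}G_{ji})=Q_{2,lm}\operatorname{Tr}F\operatorname{Tr}G+O(N)$.

Its variance is a sum, over eight indices, of bounded covariances multiplied by $F_{jk}G_{hi}\bar F_{j'k'}\bar G_{h'i'}$. A covariance vanishes if some node occurs only once. Terms with at most three distinct nodes contribute $O(N^3)$.

In the remaining terms, four nodes occur twice each, so the pairs $jk,hi,j'k',h'i'$ form a union of cycles. If all four pairs are loops, the two products of $Z$'s involve disjoint nodes and have zero covariance. Otherwise, sum absolute values over the nodes. A loop contributes at most $N$. A cycle of length $r\ge2$ contributes at most a product of $r$ Frobenius norms, hence at most $N^{r/2}\le N^{r-1}$. The total is again $O(N^3)$. ∎

### 6.3 Proof of Theorem 1

Let $\psi,S_N,D_N,\Phi_N$ be the quantities of Lemma 1 at $m=\mu_N$. They are deterministic, and $\Phi_N$ and $D_N$ are bounded away from zero. Put $\kappa=\Phi_N/D_N\le2$ and $\varepsilon_N=\eta^{-3}N^{-1/2}\to0$.

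**Step 1: the residual matrix.** Let $\delta$ be the projection of $\bar\beta-\beta_0$ on the range of $Q_2$. Since $Z_h=0$ almost surely for $h\in\ker Q_2$,
$$\Delta:=\hat A-A=-Z_\delta^\circ/\sqrt N .$$
Lemma 2 gives $\hat Q_j=Q_j+O_p(N^{-1/2})$ for $j=1,2$. The normal equations read $N\hat Q_2\delta=(\langle Z_l^\circ,E^\circ\rangle/N)_l=O_p(1)$. Therefore, for deterministic $v$,
$$\delta=O_p(1/N),\qquad\|\Delta\|=O_p(N^{-1/2}),\qquad\Delta v=\tilde O(|v|/N).\tag{3}$$
In particular $W_2(\mu_{\hat A},\mu_N)=O_p(1/N)$. The functionals $S_\eta$ and $\Phi_\eta$ are triple integrals of kernels bounded by $C\eta^{-2}$, with Lipschitz constant $C\eta^{-3}$. The kernel of $\psi_m$ has Lipschitz constant $C\eta^{-2}$. Thus
$$|\hat\Phi-\Phi_N|+|\hat D-D_N|+N^{-1/2}\|\hat\psi(\hat A)-\psi(A)\|=O_p(\eta^{-3}/N).\tag{4}$$

**Step 2: the within score.** For $t\ge0$, put
$$\varphi(t)=\tfrac1N\operatorname{Tr}e^{itA},\qquad s(t)=N^{-1/2}\big(\operatorname{Tr}Z_l^\circ e^{itA}\big)_l .$$
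Define $\hat\varphi$ and $\hat s$ in the same way from $\hat A$. Duhamel's formula is
$$e^{it\hat A}-e^{itA}=i\int_0^te^{iu\hat A}\Delta e^{i(t-u)A}\,du .\tag{5}$$
Replacing $\hat A$ by $A$ inside the integral changes it by at most $t^2\|\Delta\|^2/2$ in trace norm. Since $\|Z_l^\circ\|_{op}=O_p(N)$, Lemma 2(b) and (3) give
$$\hat s(t)=s(t)-\rho(t)\,NQ_2\delta+\tilde O\big((1+t^2)N^{-1/2}\big),\tag{6}$$
where
$$\rho(t)=i\int_0^t\varphi(u)\varphi(t-u)\,du=\iint\frac{e^{it\lambda}-e^{it\lambda'}}{\lambda-\lambda'}\,d\mu_N\,d\mu_N .$$
Also $s(t)=\tilde O(1)$, $|\rho(t)|\le t$ and $\hat\varphi(t)-\varphi(t)=\tilde O(t/N)$.

We have the representation
$$\psi(\lambda)=2\operatorname{Im}\int_0^\infty\overline{\varphi(t)}\,e^{it\lambda}e^{-\eta t}\,dt,$$
and the same one for $\hat\psi$ with $\hat\varphi$. Multiply (6) by $2\overline{\hat\varphi(t)}e^{-\eta t}$, integrate, and take imaginary parts:
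$$N^{-1/2}\big(\langle Z_l^\circ,\hat\psi(\hat A)\rangle\big)_l=N^{-1/2}\big(\langle Z_l^\circ,\psi(A)\rangle\big)_l-D_N\,NQ_2\delta+O_p(\varepsilon_N).$$
By the definition of $Y^*$, the vector $(\langle X_l^\circ,Y^*-X_{\beta_0}^\circ\rangle/N)_l$ equals $N\hat Q_2\delta$ plus the left side divided by $\hat D$. By (4), the terms in $\delta$ cancel up to the remainder. With $F=\kappa\,\psi(A)^\circ/\sqrt N$, we obtain
$$\frac{\hat\Phi}{2N}\big(\langle X_l^\circ,Y^*-X_{\beta_0}^\circ\rangle\big)_l=\sum_{i<j}F_{ij}Z_{ij}+O_p(\varepsilon_N).\tag{7}$$
The explicit form of the projection gives $\|M^\circ\|_{op}\le C\|M\|_{op}$. Together with Lemma 1(a), this yields
$$\|F\|^2\le\kappa^2S_N\le\Phi_N,\qquad\|F\|_{op}\le C/(\eta\sqrt N).\tag{8}$$

**Step 3: the node-level score.** This step uses Assumption 3. Functions in the unit ball of $\mathcal W$ are uniformly Lipschitz and bounded by $C/(1+\lambda^2)$. We claim that, uniformly over this ball and also for $w_0=(1+\lambda^2)^{-1}$,
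$$\begin{gathered}|w(A)\alpha|\le C,\qquad\|w(\hat A)-w(A)\|=O_p(N^{-1/2}),\\ |(w(\hat A)-w(A))\alpha|=O_p(1/N),\qquad|B'w(A)\alpha|=O_p(1).\end{gathered}\tag{9}$$
The first two bounds are immediate.

For the others, let $R=(A-i)^{-1}$ and $g_t(A)=e^{itA}R^*R$. Then $|R\alpha|^2=\int(1+\lambda^2)^{-1}d\nu_N\le C$, and
$$g_t(\hat A)-g_t(A)=(e^{it\hat A}-e^{itA})R^*R+e^{it\hat A}(\hat R^*-R^*)R+e^{it\hat A}\hat R^*(\hat R-R).$$
Apply this identity to $\alpha$, and use (5) and $\hat R-R=-\hat R\Delta R$. Each term is a contraction applied to $\Delta v$, or an integral of such terms over an interval of length $|t|$. In every case $v$ is deterministic and $|v|\le C$. So (3) gives
$$(g_t(\hat A)-g_t(A))\alpha=\tilde O((1+|t|)/N).$$
Lemma 2(a) gives $B'g_t(A)\alpha=\tilde O(1)$. Since $w=\int\check w(t)g_t\,dt$ and $w_0=g_0$, Cauchy–Schwarz with weight $(1+t^2)^2$ proves (9).

The preliminary estimator satisfies
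$$\big(\hat Q_2+\tfrac1NB'w_0(\hat A)B\big)N(\tilde\beta-\beta_0)=\big(\langle Z_l^\circ,E^\circ\rangle/N\big)_l+B'w_0(\hat A)\alpha .$$
The right side is $O_p(1)$ by (9) and $\|B\|=O_p(\sqrt N)$. The matrix on the left converges to $Q_2+Q_1\int w_0\,d\mu$, which is positive definite. Hence $\tilde\beta-\beta_0=O_p(1/N)$ and $|\hat\alpha-\alpha|=O_p(N^{-1/2})$.

Let $w_N$ maximize the deterministic criterion
$$2\int w\,d\mu_N-\int w^2d\nu_N-\eta\|w\|_{\mathcal W}^2=2\langle\ell,w\rangle_{\mathcal W}-\langle w,(\mathcal K+\eta)w\rangle_{\mathcal W}.$$
Here $\|\ell\|_{\mathcal W}\le C$ and $\mathcal K\ge0$. By (9), the vector and operator defining the feasible criterion differ from $\ell$ and $\mathcal K$ by $O_p(N^{-1/2})$. Since $w_N=(\mathcal K+\eta)^{-1}\ell$,
$$\|w_N\|_{\mathcal W}\le C/\eta,\qquad\|\hat w-w_N\|_{\mathcal W}=O_p(\eta^{-2}N^{-1/2}).\tag{10}$$

Put $d=w_N(A)\alpha$ and $\Psi_N=\int w_N\,d\mu_N$. The first-order condition shows that $\Psi_N=|d|^2+\eta\|w_N\|_{\mathcal W}^2$ and that $\Psi_N$ is the maximal value of the criterion. Comparison with any fixed $w\in C_c^\infty$ gives
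$$|d|^2\le\Psi_N,\qquad\liminf\Psi_N\ge\Psi(\mu,\nu).\tag{11}$$
We have $Jd=d$, because $A\mathbf 1=0$ and $\mathbf 1'\alpha=0$. Combining (9), (10) and Lemma 2,
$$B'\hat w(\hat A)\alpha=\sum_id_ix_i+O_p(\varepsilon_N),\qquad\tfrac1NB'\hat w(\hat A)B=\Psi_NQ_1+O_p(\varepsilon_N).\tag{12}$$

**Step 4: the expansion.** Let $H=\frac12\Phi_NQ_2+\Psi_NQ_1$. Its inverse is bounded, and $\hat H=H+O_p(\varepsilon_N)$. By (7) and (12), the first-order condition for $\hat\beta$ gives $N(\hat\beta-\beta_0)=\zeta_N+o_p(1)$, where
$$\zeta_N=H^{-1}\Big(\sum_{i<j}F_{ij}Z_{ij}+\sum_id_ix_i\Big).$$
By (8) and (11),
$$\Sigma_N=H^{-1}\big(\tfrac12\|F\|^2Q_2+|d|^2Q_1\big)H^{-1}\le H^{-1}.$$
Lemma 1(b) and (11) now give the variance bound. By (4), (9) and (10), the middle matrices in $\hat\Sigma$ and $\Sigma_N$ differ by $O_p(\varepsilon_N)$. Since $\hat H^{-1}=(I+o_p(1))H^{-1}$, we get $\hat\Sigma-\Sigma_N\to_p0$. Also $|\hat d-d|\to_p0$.

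For part (b), omit Step 3 and set $d=0$ and $\Psi_N=0$.

**Step 5: normality.** After rescaling $F$ and $d$ by bounded factors,
$$a'\zeta_N=\sum_j\omega_j,\qquad\omega_j=\sum_{i<j}F_{ij}z_{ij}+d_jv_j .$$
Here $z_{ij}$ and $v_j$ are linear combinations of $Z_{ij}$ and $x_j$ with unit variance; a combination with zero variance is omitted. Their fourth moments are bounded, since the $L^2$ and $L^4$ norms are equivalent on a finite-dimensional space. Moreover $\frac12\|F\|^2+|d|^2=a'\Sigma_Na\le C$.

The $\omega_j$ are martingale differences for the filtration that reveals one node, and its links to earlier nodes, at a time. Conditioning on $\xi_j$ gives
$$\sum_j\mathbb E\omega_j^4\le C\sum_j\Big(\sum_iF_{ij}^2+d_j^2\Big)^2\le C\big(\|F\|_{op}^2+\max_jd_j^2\big)\to0 .$$

Let $T$ be the strictly upper triangular part of $F$. Repeated halving of the index set writes $T$ as a sum of $\lceil\log_2N\rceil$ matrices, each made of blocks of $F$ with disjoint rows and disjoint columns. Thus $\|T\|_{op}\to0$ by (8).

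The sum of the conditional variances of the $\omega_j$ is
$$\sum_{i\ne i'}(TT')_{ii'}k(\xi_i,\xi_{i'})+\sum_i(TT')_{ii}k_0(\xi_i)+2\sum_i(Td)_ik_1(\xi_i)+|d|^2,$$
where $k=\mathbb E(z_{13}z_{23}\mid\xi_1,\xi_2)$, $k_0=\mathbb E(z_{12}^2\mid\xi_1)$ and $k_1=\mathbb E(z_{12}v_2\mid\xi_1)$. This sum has mean $a'\Sigma_Na$. The kernel $k$ has conditional mean zero given either argument, so the variance of the sum is at most
$$C(\|TT'\|^2+|Td|^2)\le C\|T\|_{op}^2\to0 .$$
The martingale central limit theorem and the Cramér–Wold device complete the proof. ∎

### 6.4 Ingredients of the lower bounds

**Lemma 3.** Let $p$ be a smooth density with compact support. There is a smooth function $\mathcal V$, equal to $\lambda^2$ for large $|\lambda|$, with the following property. If $\Xi$ is a symmetric $n\times n$ matrix with density proportional to $\exp(-\frac n2\operatorname{Tr}\mathcal V(\Xi))$, then
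$$\mathbb EW_2^2(\mu_\Xi,p)\to0,\qquad\mathbb E\int\mathcal V'^2\,d\mu_\Xi\to\Phi(p).$$

*Proof.* The function $\mathcal U(\lambda)=2\int\log|\lambda-s|\,p(s)\,ds$ is smooth and grows logarithmically. Choose $\mathcal V\ge\mathcal U$ with equality on the support of $p$.

By Anderson, Guionnet and Zeitouni (2010, Theorem 2.6.1 and Lemma 2.6.2), $\mu_\Xi$ converges weakly in probability to the unique minimizer of
$$\int\mathcal V\,dm-\iint\log|s-t|\,dm\,dm .$$
The minimizer is characterized by $\mathcal V-2\int\log|\cdot-s|\,dm(s)$ being constant on its support and no smaller elsewhere. It is therefore $p$.

Integration by parts with the vector field $\Xi\mapsto\Xi^3$ gives
$$\frac n2\,\mathbb E\operatorname{Tr}\big(\Xi^3\mathcal V'(\Xi)\big)=\mathbb E\sum_{k\le l}(\lambda_k^2+\lambda_k\lambda_l+\lambda_l^2)\le\frac32(n+1)\,\mathbb E\operatorname{Tr}\Xi^2 .$$
Since $\lambda^3\mathcal V'(\lambda)\ge\lambda^4-C$, the expected fourth moment of $\mu_\Xi$ is bounded. Uniform integrability gives the first claim and the limit $\int\mathcal U'^2p$ in the second. That limit is $\Phi(p)$ by Lemma 1(c). ∎

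**Lemma 4.** Let $(\mu,\nu)$ be as in Section 3. There are centered smooth densities $p_k$ with compact support, and positive smooth functions $v_k$ that are constant outside a compact set, such that $W_2(p_k,\mu)\to0$, $v_kp_k\to\nu$ vaguely, and
$$\limsup\Phi(p_k)\le\Phi(\mu),\qquad\limsup\int p_k/v_k\le\Psi(\mu,\nu).$$

*Proof.* Restrict $\mu$ and $\nu$ to $[-k,k]$ and convolve both with the same smooth density supported in $[-1/k,1/k]$. Call the resulting functions $f_k$ and $g_k$. Let $q_k\le1$ be a smooth density supported in $[-k-3,k+3]$ and positive on $[-k-2,k+2]$. Put
$$p_k=c_k(f_k+k^{-3}q_k),\qquad v_k=1/k+g_k/p_k,$$
where $c_k\to1$ is the normalizing constant and $0/0=0$.

Both convergence statements follow from the construction. The bound on $\Phi$ follows from the inequalities of Young and Minkowski. If $\Psi<\infty$, two applications of Cauchy–Schwarz give
$$\int\frac{p_k}{v_k}=\int\frac{p_k^2}{g_k+p_k/k}\le c_k^2\int\frac{f_k^2}{g_k}+\frac{c_k}{k^2}\le c_k^2\Psi+\frac{c_k}{k^2}.$$
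Finally, translate $p_k$ and $v_k$ so that $p_k$ is centered. The translation tends to zero. ∎

**An invariance bound.** The traceless symmetric matrices form an irreducible representation of the orthogonal group. So if $M$ is an invariant $n\times n$ matrix and $\Delta$ is a fixed traceless symmetric matrix, Schur's lemma gives
$$\mathbb E\langle M,\Delta\rangle^2\le\frac{\|\Delta\|^2\,\mathbb E\|M\|^2}{n(n+1)/2-1}.\tag{13}$$

**The van Trees bound.** Let $\mathcal J$ be positive definite, $h=\mathcal J^{-1}a$ and $\beta=\theta h/N$. Give $\theta$ the density $b^{-1}\cos^2(\pi\theta/2b)$ on $[-b,b]$. Suppose that, given the covariates, $Y$ is a function of an observation from a smooth location family. Suppose also that the Fisher information for $\theta$ in this family, averaged over the covariates, is at most $h'\mathcal Jh+o(1)$.

For any estimator $\hat t$, let $t^*$ be the projection of $N\hat t$ on $[-b\,a'h,\ b\,a'h]$. The van Trees inequality (Gill and Levit, 1995) gives
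$$\mathbb E\min\{4b^2(a'h)^2,\ N^2(\hat t-a'\beta)^2\}\ \ge\ \mathbb E(t^*-\theta a'h)^2\ \ge\ \frac{(a'h)^2}{a'h+\pi^2/b^2+o(1)} .\tag{14}$$
The right side tends to $a'\mathcal J^{-1}a$ as $N\to\infty$ and then $b\to\infty$.

### 6.5 Proof of Theorem 2

**Upper bound.** Every sequence in $\mathcal C_N(r,\Lambda)$ has a subsequence satisfying Assumptions 2 and 3, with limit within $r$ of $(\mu,\nu)$. Apply Theorem 1 along such subsequences of nearly worst-case errors. Then let $r\downarrow0$ and use the lower semicontinuity of $\Phi$ and $\Psi$. The argument for $\hat\beta_W$ is the same.

**A prior on the errors.** Take $(p,v)$ from Lemma 4 with $(p,vp)$ within $r/2$ of $(\mu,\nu)$. Let $n=N-1$, and let $\Gamma$ have orthonormal columns spanning $\mathbf 1^\perp$. Independently of the covariates, draw $\Xi$ as in Lemma 3, then $g\mid\Xi\sim\mathcal N(0,v(\Xi))$, and an independent intercept $c\sim\mathcal N(0,1)$. Put
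$$K=\Gamma\Xi\Gamma',\qquad\alpha^*=\Gamma g/\sqrt N,\qquad E_{ij}=\sqrt NK_{ij}+\alpha_i^*+\alpha_j^*\quad(i\ne j).$$

Let $\mathsf k$ be the vector of diagonal entries of $K$. Given the eigenvalues of $\Xi$, each $K_{ii}$ has mean $\operatorname{Tr}\Xi/N=o_p(1)$ and variance at most $C\|\Xi\|^2/n^2$. Thus $|\mathsf k|=o_p(\sqrt N)$. The matrix $K$ with its diagonal deleted has row sums $-\mathsf k$, so
$$\|A-K\|\le C|\mathsf k|=o_p(\sqrt N),\qquad|\alpha-\alpha^*|\le C|\mathsf k|/\sqrt N=o_p(1).$$
Hence $\mu_N\to p$ in probability.

Let $f$ be bounded and Lipschitz. The matrix $A=K^\circ$ depends only on $\Xi$, so
$$\mathbb E\big[\,|\alpha^{*\prime}(f(A)-f(K))\alpha^*|\ \big|\ \Xi\big]\le C\|A-K\|/\sqrt N=o_p(1).$$
It follows that
$$\int f\,d\nu_N=g'f(\Xi)g/N+o_p(1)\to_p\int fvp .$$
Also $\|E\|=O_p(N)$ and $|\alpha|=O_p(1)$. Therefore
$$\lim_{\Lambda\to\infty}\limsup_N\ \mathbb P\big(E\notin\mathcal C_N(r,\Lambda)\big)=0 .\tag{15}$$

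**Its Fisher information.** Let $\beta=\theta h/N$. Given the covariates, $Y$ is a function of
$$\big(\Xi+\theta\Delta,\ \ g+\theta\gamma,\ \ c+\theta\bar X_h/N\big),\qquad\Delta=N^{-3/2}\Gamma'X_h^\circ\Gamma,\quad\gamma=N^{-1/2}\Gamma'Bh .$$
Here $\operatorname{Tr}\Delta=0$, $\|\Delta\|^2=h'\hat Q_2h/N$ and $|\gamma|^2=h'\hat Q_1h$.

Write $\Omega=v(\Xi)$, and let $\dot\Omega$ be its derivative in the direction $\Delta$. The score for $\theta$ is
$$\frac n2\langle\mathcal V'(\Xi),\Delta\rangle+\gamma'\Omega^{-1}g-\frac12\big(g'\Omega^{-1}\dot\Omega\Omega^{-1}g-\operatorname{Tr}\Omega^{-1}\dot\Omega\big)+\frac{c\bar X_h}N .$$
The four terms are uncorrelated. We bound their variances after averaging over the covariates.

- By (13) and Lemma 3, the first is at most $\frac12\Phi(p)\,h'Q_2h+o(1)$.
- By invariance, $\mathbb E\Omega^{-1}=(\mathbb E\int v^{-1}d\mu_\Xi)I$. So the second converges to $h'Q_1h\int p/v$.
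- The third is at most $C\,\mathbb E\|\Delta\|^2\to0$, since $v$ is Lipschitz and bounded below.
- The fourth is $O(N^{-2})$.

Thus (14) applies with $\mathcal J=\frac12\Phi(p)Q_2+(\int p/v)Q_1$. For $\Lambda\ge4b^2(a'h)^2$, the left side of (14) is at most
$$\mathcal R_N(\hat t)+4b^2(a'h)^2\,\mathbb P\big(E\notin\mathcal C_N(r,\Lambda)\big).$$
Let $N$, $\Lambda$ and $b$ tend to infinity in that order, using (15). This gives the lower bound $a'\mathcal J^{-1}a$. Lemma 4 then gives $a'\mathcal I^{-1}a$, for every $r>0$. When $\nu_N$ is unrestricted, take $v$ constant and let it tend to infinity. ∎

### 6.6 Proofs of Proposition 1 and Corollary 2

*Proposition 1.* The matrix $A+\alpha e'+e\alpha'+\sqrt N\bar E\,ee'$ differs from $E/\sqrt N$ by a diagonal matrix of operator norm $o(1)$. The Schur complement formula therefore gives
$$\Big(z-\sqrt N\bar E-\int\frac{d\nu_N(\lambda)}{z-\lambda}\Big)^{-1}\to\omega G(z).$$
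Taking reciprocals and imaginary parts,
$$\operatorname{Im}z\,\Big(1+\int\frac{d\nu_N(\lambda)}{|z-\lambda|^2}\Big)\to\operatorname{Im}\frac1{\omega G(z)} .$$
The case $z=i$ is the bound in Assumption 3. For any vague subsequential limit $\nu$, the function $\operatorname{Im}z\int|z-\lambda|^{-2}d\nu$ differs from the right side by a constant multiple of $\operatorname{Im}z$. By Stieltjes inversion, $\nu$ is unique.

By Fatou's theorem, the absolutely continuous part of $\nu$ has density $p/(\omega|G(\lambda+i0)|^2)$. So $\mu\ll\nu$, and $d\mu/d\nu=\omega|G|^2$ holds $\mu$-almost everywhere. Lemma 1(c) gives $\Psi=\omega\Phi$. ∎

For random errors, the proposition holds in probability, by passing to almost surely convergent subsequences.

*Invariant errors.* Suppose $E/\sqrt N$ is the off-diagonal part of an invariant matrix $K$. Suppose also that $\mu_K\to\mu$ in $W_2$ in probability, where $\mu$ is centered and has a bounded density. Given the eigenvalues, $K_{ii}$ has mean $\operatorname{Tr}K/N$ and fourth central moment at most $C\|K\|^4/N^4$. Hence $\max_i|K_{ii}|\to_p0$. Invariance also gives $e'(z-K)^{-1}e\to_pG(z)$ and $|Ke|=O_p(1)$, so $|\alpha|=O_p(1)$. Proposition 1 applies with $\omega=1$, and
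$$\mathcal I=\tfrac12\Phi(\mu)\operatorname{Var}(X_{12}).\tag{16}$$

*Corollary 2(a).* Approximate $g$ within $\epsilon$ in $L^2$ by a bounded symmetric kernel of finite rank. By interlacing, this kernel does not affect the limiting spectrum. Neither does its bounded diagonal. The remainder moves the spectrum by at most $\epsilon+o_p(1)$ in $W_2$. By Wigner's theorem, $\mu$ is the semicircle law of variance $\sigma^2$, and $\Phi=1/\sigma^2$.

*(b).* Let $\mathcal G=(z-V/\sqrt N)^{-1}$. For unit vectors $u,v$ independent of $V$, we have $u'\mathcal Gv-G(z)u'v\to_p0$ (Bai and Pan, 2012). Let $\tilde U$ have rows $U_i'/\sqrt N$, and let $\mathsf S$ be the diagonal matrix of signs. The fourth moments make $\max_i|U_i|^2$ and $\max_i|\alpha_i|$ both $o_p(\sqrt N)$. Woodbury's formula gives
$$e'(z-E/\sqrt N)^{-1}e=e'\mathcal Ge+e'\mathcal G\tilde U\big(\mathsf S/\sqrt N-\tilde U'\mathcal G\tilde U\big)^{-1}\tilde U'\mathcal Ge+o_p(1)\to_p\omega G(z).$$
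Apply Proposition 1.

*(c).* Here $K=(UU'-RI)/\sqrt{RN}$ is invariant. Its limiting spectrum is the law of $(\lambda-1)/\sqrt y$, where $\lambda$ has the Marchenko–Pastur law with ratio $y$.

For $y<1$, the Marchenko–Pastur law has a bounded density and inverse moments $\mathbb E\lambda^{-1}=(1-y)^{-1}$ and $\mathbb E\lambda^{-2}=(1-y)^{-3}$. On its support, $2\operatorname{Re}G=(1-(1-y)/\lambda)/y$. By Lemma 1(c), its free Fisher information is $1/(y(1-y))$. Rescaling multiplies this by $y$, and (16) applies.

For $y=1$, the density has a singularity of order $\lambda^{-1/2}$. For $y>1$, there is an atom. In both cases $\Phi=\infty$. ∎

### 6.7 Proof of Theorem 3

Let $\mathsf W$ be an independent symmetric Gaussian matrix with independent centered entries on and above the diagonal, of variance $1/N$ off the diagonal and $2/N$ on it. Let $P_s$ be the law of $K+\sqrt s\,\mathsf W$. We may take $E/\sqrt N$ to be the off-diagonal part of a draw from $P_\tau$.

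Under $P_s$, the spectrum converges to the free convolution $\mu_s$ of $\mu_0$ with the semicircle law of variance $s$ (Pastur, 1972). Expected second moments also converge, so the convergence holds in mean square for $W_2$.

By Biane (1997), $\mu_s$ has a density $p_s\le1/(\pi\sqrt s)$, and $p_s^3$ is Lipschitz with constant $C/s^2$. Together with weak continuity in $s$, this makes $\Phi(\mu_s)$ continuous for $s>0$. The upper bound in the theorem follows from (16) and Theorem 1.

For the lower bound, let $\mathsf J(P)=\mathbb E\|\nabla\log P\|^2$ denote the classical Fisher information of a law $P$. We claim that
$$\limsup_N4N^{-3}\mathsf J(P_\tau)\le\Phi(\mu_\tau).\tag{17}$$
Through Tweedie's formula, this corresponds to one half of the denoising formula of Pourkamali, Barbier and Macris (2023). We prove it under the present assumptions using a regularization estimate of the kind known for gradient flows (Ambrosio, Gigli and Savaré, 2008).

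Let $P,Q$ be laws on $\mathbb R^q$ with finite second moments. Write $P^u=P*\mathcal N(0,uI)$, and let $\mathsf h$ denote differential entropy. Recall that $\mathsf J(P^u)$ is nonincreasing in $u$, that $\mathsf J(P^u)\le q/u$, and that $\frac d{du}\mathsf h(P^u)=\frac12\mathsf J(P^u)$. The HWI inequality (Otto and Villani, 2000) states that
$$\mathsf h(Q)-\mathsf h(P)\le W_2(P,Q)\sqrt{\mathsf J(P)} .$$
It follows that $|\mathsf h(P^u)-\mathsf h(Q^u)|\le W_2(P,Q)\sqrt{q/u}$. Hence
$$\frac u2\,\mathsf J(P^{2u})\le\mathsf h(P^{2u})-\mathsf h(P^u)\le\frac u2\,\mathsf J(Q)+2W_2(P,Q)\sqrt{q/u}.\tag{18}$$

Fix $0<s<\tau$ and $\epsilon>0$. By Lemma 4, choose $p$ with $W_2(p,\mu_s)\le\epsilon$ and $\Phi(p)\le\Phi(\mu_s)+\epsilon$. Let $Q$ be the law in Lemma 3 with $n=N$. Then $4N^{-3}\mathsf J(Q)\to\Phi(p)$.

Both $P_s$ and $Q$ are invariant. Couple them by using the same uniformly distributed eigenvectors and matching the ordered eigenvalues. This gives $W_2(P_s,Q)\le\sqrt N(\epsilon+o(1))$.

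In Frobenius-orthonormal coordinates, $P_\tau=P_s^{2u}$ with $u=(\tau-s)/N$, and the dimension is $q\le N^2$. So (18) yields
$$\limsup_N4N^{-3}\mathsf J(P_\tau)\le\Phi(\mu_s)+\epsilon+16\,\epsilon\,(\tau-s)^{-3/2}.$$
Let $\epsilon\downarrow0$ and then $s\uparrow\tau$. This proves (17).

Finally, take $\beta=\theta h/N$ and $c=-\mathbb EX_{12}'\beta$. Then $Y/\sqrt N$ is the off-diagonal part of a draw from $P_\tau$ shifted by $\theta\Delta$, where $\Delta$ has zero diagonal and
$$\Delta_{ij}=N^{-3/2}(X_{ij}-\mathbb EX_{12})'h .$$
The score matrix of $P_\tau$ is invariant, and $\mathbb E\|\Delta\|^2\le h'\operatorname{Var}(X_{12})h/N$. By (13) and (17), the average information for $\theta$ is at most $\frac12\Phi(\mu)\,h'\operatorname{Var}(X_{12})h+o(1)$. Inequality (14) completes the proof. ∎
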